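\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tb}{\overline{\theta}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}[1]{\medskip\noindent\textit{Proof of #1.}}
\DeclareMathOperator{\tr}{tr}

\title{On the stationary points of variational approximations\\ of Gibbs posteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variational approximations of Gibbs posteriors often converge at the same rate as the posterior itself. These rates are proved for the global minimiser of the variational objective. For the 0--1 loss or the AUC the objective is not convex, and algorithms only return a stationary point. We prove rates that hold at \emph{every} stationary point. Our main result is that the full covariance Gaussian objective has no spurious stationary point as soon as the empirical risk decreases, up to statistical fluctuations, along each arc leading to the best predictor. The risk need not be convex or continuous, and it may be flat to any finite order. The same statement is false for mean field approximations. As a consequence, natural gradient descent from any starting point estimates the best linear rule in polynomial time, with the optimal exponent in the sample size $n$, in classification under Tsybakov noise of any order, and in ranking without any margin assumption. Under bounded noise and a log-concave design in dimension $d$, every stationary point has excess risk of order $d/n$ up to logarithms.
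\end{abstract}

\section{Introduction}

Given an empirical risk $r_n$, a prior $\pi$ and an inverse temperature $\lambda$, the Gibbs posterior is the distribution $\hat\rho_\lambda\propto\exp(-\lambda r_n)\pi$. Its variational approximation in a family $\F$ minimises
$$F_\lambda(\rho)=\lambda\int r_n\,\dd\rho+\K(\rho,\pi)$$
over $\rho\in\F$, where $\K$ is the Kullback--Leibler divergence. Alquier, Ridgway and Chopin \cite{ARC} showed that this minimiser often has the same rate of convergence as $\hat\rho_\lambda$. Similar results now cover many Bayesian models \cite{AR,ZG}.

The purpose of the approximation is to save computation, so it matters whether the minimiser can be found. For Gaussian families and convex risks it can \cite{ARC,CB,Lambert}. For the two leading examples of \cite{ARC}, the misclassification rate and the AUC, the objective is not convex. The authors of \cite{ARC} use annealing and stochastic gradient steps, and point out that nothing guarantees that the optimum is reached. The same gap is present in earlier PAC-Bayesian algorithms \cite{Germain,MK}. Some assumption is needed to close it: under a standard cryptographic hypothesis, the 0--1 risk of linear classifiers cannot be minimised in polynomial time, even for a Gaussian design \cite{DKR}.

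We show that it is enough to ask the usual margin assumption to hold along the arcs that lead to the best predictor, and not only between their endpoints. Our results are the following.
\begin{itemize}
\item Under this assumption, all stationary points of $F_\lambda$ in the full covariance Gaussian family are close to the best predictor (Theorem~\ref{thm:main}). This is a deterministic statement about an arbitrary bounded, scale invariant risk. It applies to approximate stationary points, which are found in polynomial time.
\item The statement fails for the isotropic and mean field families (Proposition~\ref{prop:mf}). Enlarging the family thus removes local minima.
\item The assumption holds in classification under Tsybakov noise of any order (Corollary~\ref{cor:class}), and in ranking for any non-constant monotone link (Corollary~\ref{cor:rank}). The resulting estimation rates have the optimal exponent in $n$, but carry an extra factor $d$.
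\item Under bounded noise and a log-concave design, this factor can be removed. Every stationary point, in each of the three Gaussian families of \cite{ARC}, has the fast rate that was known for the global minimiser, up to logarithms (Theorem~\ref{thm:massart}).
\end{itemize}

The closest earlier results concern noisy halfspaces. Diakonikolas, Kontonis, Tzamos and Zarifis \cite{DKTZ} showed that, under bounded noise, the stationary points of a sigmoid surrogate risk with a tuned bandwidth are close to the Bayes classifier or to its opposite. Li and Zhang \cite{LZ} extended this to margin exponents $\kappa<3$. See also \cite{ZL}, and \cite{ZLC} for Langevin dynamics. For general $\kappa$, a polynomial time algorithm was obtained in \cite{DKKTZ} by a different route, based on certificates of non-optimality. It uses $(d/\delta)^{O(\kappa)}$ observations for accuracy $\delta$. Like these works, we use the fact that the Bayes direction is a descent direction everywhere. The new ingredient is the stationarity equation for the covariance, which prevents the approximation from being narrow in that direction. Gaussian smoothing with an adaptive covariance was also used by Lee and Valiant \cite{LeeV}, inside an ellipsoid method for star-convex functions.

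Section~\ref{sec:frame} gives the notation and the main assumption, and Section~\ref{sec:algo} the algorithm. The general results are in Section~\ref{sec:general}. They are applied to classification in Section~\ref{sec:class} and to ranking in Section~\ref{sec:rank}. Proofs are in the Appendix.

\section{PAC-Bayesian framework}\label{sec:frame}

The data $(X_1,Y_1),\dots,(X_n,Y_n)$, $n\ge3$, are i.i.d.\ with law $P$ and empirical measure $P_n$. Predictors are indexed by $\theta\in\R^d$, $d\geq2$. The risk $R$ and its empirical version $r_n$ are measurable, take values in $[0,1]$, and are \emph{scale invariant}: $r_n(s\theta)=r_n(\theta)$ for $s>0$. This is the case for any criterion based on the signs or the order of linear scores. Section~\ref{sec:affine} treats other risks.

The target is a unit vector $\tb$, and $\overline R=R(\tb)$. We write $\angle(\theta,\theta')\in[0,\pi]$ for the angle between two vectors, and $\alpha(\theta)=\angle(\theta,\tb)$, with $\alpha(0)=\pi$. The prior is $\N(0,I/d)$. By scale invariance, any other prior variance gives the same predictions. The standard normal density and distribution function are $\varphi$ and $\Phi$. The letters $c,C$ denote positive absolute constants whose values may change.

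\begin{dfn}\label{def:arc}
Let $\kappa\ge1$ and $\mu,\Delta\ge0$. The \emph{arc assumption} with parameters $(\mu,\kappa,\Delta)$ holds if, for every $t>0$ and almost every $\theta$,
\begin{equation}\label{eq:arc}
r_n(\theta)-r_n(\theta+t\tb)\ \ge\ \mu\,[\alpha(\theta)-\alpha(\theta+t\tb)]^\kappa-\Delta .
\end{equation}
\end{dfn}

As $t$ grows, the direction of $\theta+t\tb$ moves along the great circle from $\theta$ to $\tb$. The limiting case $t=\infty$ is an empirical margin condition in the sense of \cite{Tsybakov}. The term $\Delta$ accounts for sampling fluctuations. Nothing is assumed about the variation of $r_n$ from one arc to another. When $\kappa>1$, the slope along an arc may vanish far from $\tb$.

\section{Computing the variational approximation}\label{sec:algo}

As in \cite{ARC}, let $\F_1\subset\F_2\subset\F_3$ be the families of Gaussian distributions $\rho=\N(m,\Sigma)$ whose covariance $\Sigma\succ0$ is, respectively, a multiple of $I$, diagonal (mean field), or arbitrary. Then
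$$\K(\rho,\pi)=\tfrac d2(|m|^2+\tr\Sigma-1)-\tfrac12\log\det(d\Sigma).$$
Write $\theta=m+\Sigma^{1/2}z$ with $z\sim\N(0,I)$. For $b\in\R^d$ and a symmetric matrix $B$, let $\rho_{b,B}$ be the law of $m+\Sigma^{1/2}(b+(I+B)z)$. In $\F_1$ and $\F_2$, $B$ is restricted to be scalar or diagonal. The \emph{natural gradient} at $\rho$ is the gradient of $(b,B)\mapsto F_\lambda(\rho_{b,B})$ at $0$, for the norm $(|b|^2+\|B\|_F^2)^{1/2}$. In $\F_3$ it equals
\begin{equation}\label{eq:grad}
\Big(\lambda\E_z[r_n(\theta)z]+d\,\Sigma^{1/2}m,\ \ \lambda\E_z[r_n(\theta)(zz^T-I)]+d\,\Sigma-I\Big).
\end{equation}

\begin{dfn}
A distribution $\rho\in\F_j$ is \emph{$\tau$-stationary} in $\F_j$ if $|m|^2+\tr\Sigma=1$ and its natural gradient has norm at most $\tau$.
\end{dfn}

Differentiating along $(m,\Sigma)\mapsto(sm,s^2\Sigma)$ shows that exact stationary points satisfy $|m|^2+\tr\Sigma=1$. They are therefore $0$-stationary.

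Natural gradient descent with tolerance $\tau\in(0,1]$ repeats three steps.
\begin{enumerate}
\item Rescale $\rho$ so that $|m|^2+\tr\Sigma=1$.
\item Compute the natural gradient $\hat g$ with error at most $\tau/4$. Stop if $|\hat g|\le\tau/2$.
\item Replace $\rho$ by $\rho_{b,B}$ with $(b,B)=-c\,\hat g/(\lambda+d)$.
\end{enumerate}

\begin{prop}\label{prop:algo}
For $c$ small enough and any starting point $\rho_0\in\F_j$, this algorithm never increases $F_\lambda$. It returns a $\tau$-stationary point after at most $C(\lambda+d)F_\lambda(\rho_0)/\tau^2$ updates.
\end{prop}

Note that $F_\lambda(\pi)\le\lambda$. In binary classification and ranking the gradient has a closed form. In general, by Chebyshev's inequality, a Monte Carlo estimate of \eqref{eq:grad} based on $C\lambda^2d^2/(\tau^2\varepsilon)$ evaluations of $r_n$ is accurate enough with probability $1-\varepsilon$. All the estimators below are thus computed in polynomial time.

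\section{General results}\label{sec:general}

Throughout this section we assume that
\begin{equation}\label{eq:temp}
\lambda\ge10\qquad\text{and}\qquad\lambda\Delta+\tau\le\frac1{16\sqrt{\log\lambda}} .
\end{equation}
In words, the barriers that $r_n$ may have along an arc are lower than the temperature $1/\lambda$.

\subsection{Full covariance approximations}

The first result is a local oracle inequality. It only requires approximate monotonicity.

\begin{thm}\label{thm:local}
Assume \eqref{eq:arc} with $\mu=0$, and let $t_\lambda=1/(16\,d\log\lambda)$. Every $\tau$-stationary point $\rho$ in $\F_3$ satisfies
$$\int r_n(\theta)\,\rho(\dd\theta)\le\int r_n(\theta+t_\lambda\tb)\,\rho(\dd\theta)+\frac1{2\lambda}
\qquad\text{and}\qquad\rho\{\ip\theta\tb\ge0\}\ge\frac17 .$$
\end{thm}

Stationarity is an infinitesimal property. The theorem turns it into near-optimality against a move of length $t_\lambda$, and this length hardly depends on $\lambda$. A flat part of the risk therefore cannot hide the gain that lies behind it. This gives our main result.

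\begin{thm}\label{thm:main}
Under the arc assumption with $\mu>0$, every $\tau$-stationary point $\rho=\N(m,\Sigma)$ in $\F_3$ satisfies
$$\frac{\alpha(m)}6\le\int\alpha\,\dd\rho\le\frac{C\,d\log\lambda}{(\mu\lambda)^{1/\kappa}} .$$
\end{thm}

\subsection{Mean field approximations}

The proof of Theorem~\ref{thm:local} stretches $\rho$ along the unknown direction $\tb$. This is not possible in $\F_1$ or $\F_2$, and Theorem~\ref{thm:main} fails there.

\begin{prop}\label{prop:mf}
Let $d=3$ and $\kappa>1$. There is $\mu>0$ with the following property. For every $\lambda\ge30$ there is a risk satisfying the arc assumption $(\mu,\kappa,0)$ for which $F_\lambda$ has a local minimum with $\alpha(m)>\pi/4$, both in $\F_1$ and in $\F_2$.
\end{prop}

The example is a valley that narrows towards $\tb$. A mean field approximation must shrink in every direction to fit inside it, and then stops where the floor of the valley is flat. In the experiments of \cite{ARC}, $\F_2$ is much worse than $\F_3$ on several datasets. The proposition gives one mechanism by which this can happen.

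\subsection{Risks that are not scale invariant}\label{sec:affine}

Scale invariance can be obtained by adding a parameter. Let $f$ be a measurable function from the unit ball of $\R^{d-1}$ to $[0,1]$. Assume that, for some $\overline w$ in the ball,
\begin{equation}\label{eq:star}
f(w)-f(w')\ge\mu|w-w'|^\kappa-\Delta\qquad\text{for all $w$ and all } w'\in[w,\overline w].
\end{equation}
Put $w(\theta)=(\theta_1,\dots,\theta_{d-1})/\theta_d$ and $\mathcal C=\{\theta:\theta_d>0,\ |w(\theta)|\le1\}$. Let $r_n=f\circ w/20$ on $\mathcal C$ and $r_n=1$ elsewhere.

\begin{cor}\label{cor:star}
If $\lambda\ge70d$, natural gradient descent in $\F_3$, started at $\N(e_d,I/(400d))$, returns a mean $m\in\mathcal C$ with $|w(m)-\overline w|\le C\,d\log\lambda\,(\mu\lambda)^{-1/\kappa}$.
\end{cor}

For fixed $\kappa$ and $\Delta=0$, the minimiser of $f$ is thus located within $\delta$ using $\mathrm{poly}(d,1/\mu,1/\delta)$ evaluations. Polynomial time methods are known for approximately convex functions \cite{BLNR} and for star-convex functions \cite{LeeV}, in the latter case with a logarithmic dependence on the accuracy. Condition \eqref{eq:star} does not require convexity even along the rays from $\overline w$.

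\section{Application to classification}\label{sec:class}

\subsection{Preliminaries}

We allow $K\ge2$ decisions, with features $\psi(x,k)\in\R^d$ and a loss $\ell(k,y)\in[0,1]$. Let $f_\theta(x)$ be the smallest $k$ that maximises $\ip\theta{\psi(x,k)}$. Let $R(\theta)$ and $r_n(\theta)$ be the means of $\ell(f_\theta(X),Y)$ under $P$ and $P_n$, and put $D(\theta,\theta')=P(f_\theta(X)\ne f_{\theta'}(X))$. Binary classification is the case $k\in\{-1,1\}$, $\psi(x,k)=kx$, with the 0--1 loss.

\begin{dfn}
Assumption T holds if the scores $\ip\tb{\psi(X,k)}$ are almost surely distinct, and there are $h>0$, $\kappa\geq 1$ and a function $\beta\ge0$ such that
\begin{itemize}
\item $\E[\ell(k,Y)-\ell(k',Y)\mid X=x]\ge\beta(x)$ whenever $\ip\tb{\psi(x,k')}>\ip\tb{\psi(x,k)}$;
\item $\E[\beta(X)\one_A(X)]\ge h\,P(X\in A)^\kappa$ for every measurable set $A$.
\end{itemize}
\end{dfn}

In the binary case, this says that the Bayes classifier is linear and that Tsybakov's noise condition holds with exponent $\kappa$ \cite{Tsybakov}. The noise may otherwise depend on $x$ in any way. For $K>2$, the first condition is the rank ordering property of Manski's choice model \cite{Manski}.

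\begin{dfn}
Assumption A holds if $D(\theta,\theta')\ge c_0\,\angle(\theta,\theta')$ for some $c_0>0$ and all $\theta,\theta'\ne0$.
\end{dfn}

This is the reverse of Assumption A1 in \cite{ARC}. In the binary case it holds when the two-dimensional projections of $X$ have densities that are uniformly bounded below on a fixed disc around the origin. No moment condition is needed.

\subsection{Arbitrary margin exponent}

Fix $\varepsilon\in(0,1)$, let $v=[d\log(nK)+\log(1/\varepsilon)]/n$, and assume that $v\le h^2$.

\begin{lemma}\label{lem:class}
Under Assumptions T and A, with probability at least $1-\varepsilon$, the arc assumption holds with exponent $\kappa$, $\mu=hc_0^\kappa/2$ and $\Delta=Ch(v/h^2)^{\kappa/(2\kappa-1)}$.
\end{lemma}

\begin{cor}\label{cor:class}
Let $\tau=1/(32\sqrt{\log n})$, and let $\lambda\ge10$ lie in $[\tau/(2\Delta),\tau/\Delta]$. Under Assumptions T and A, with probability at least $1-\varepsilon$, every $\tau$-stationary point in $\F_3$ satisfies
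$$\frac{\alpha(m)}6\le\int\alpha\,\dd\rho\le\frac C{c_0}\,d\,(\log n)^{3/2}\Big(\frac v{h^2}\Big)^{1/(2\kappa-1)} .$$
\end{cor}

Up to logarithms, $d^{2\kappa}\delta^{-(2\kappa-1)}$ observations thus give accuracy $\delta$, for every $\kappa$. The exponent of $\delta$ cannot be improved, by the usual two-point argument. Take a Gaussian design and two Bayes classifiers at angle $\delta$, with $\beta=\delta^{\kappa-1}/2$ where they disagree and $\beta=1/2$ elsewhere. The divergence between the two laws of the sample is of order $n\delta^{2\kappa-1}$.

Under Assumption A1 of \cite{ARC}, the excess risk is at most a constant times $\alpha$. If $R-\overline R$ is at most a constant times $\alpha^\kappa$, then $R(m)-\overline R$ has Tsybakov's exponent $n^{-\kappa/(2\kappa-1)}$.

\begin{rmk}
The parameters $h$ and $\kappa$ need not be known. Run the algorithm for $\lambda=2^j\le n$, as in deterministic annealing, and keep the mean with the smallest empirical risk. By \eqref{eq:dev} below with $\theta'=\tb$, its excess risk is at most $4\Delta$ plus three times that of the best candidate.
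\end{rmk}

\subsection{The rate $d/n$ under bounded noise}

The fast rate in \cite{ARC} is $d\log(n)/n$, for binary classification with $\kappa=1$. In that case Corollary~\ref{cor:class} only gives $d^2/n$, because \eqref{eq:temp} forces $\lambda\le n/d$. For log-concave designs a different argument allows $\lambda$ to be nearly of order $n$. It covers the three families and tolerates corrupted labels. Let $\Lambda=\log(en/\varepsilon)$.

\begin{thm}\label{thm:massart}
Let $X$ be isotropic and log-concave, let $Y\in\{-1,1\}$, and assume that $\E[Y\,\mathrm{sign}\ip\tb X\mid X]\ge h>0$. There is an absolute constant $C_0$ such that the following holds with probability at least $1-\varepsilon$. Change any $\zeta n$ labels before computing $r_n$, and let
\begin{equation}\label{eq:lam}
d\le\lambda\le\frac{h^2}{C_0\Lambda^{C_0}\,(1/n+\zeta/d)} .
\end{equation}
Then every $(1/n)$-stationary point $\rho$ in $\F_1$, $\F_2$ or $\F_3$ satisfies
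$$\int R\,\dd\rho\le\overline R+\frac{C\,d}{h\lambda} .$$
\end{thm}

At the largest admissible $\lambda$, the excess risk is $h^{-3}(d/n+\zeta)$ up to logarithms. The order $d/n$ is minimax even without noise \cite{Long}.

\section{Application to ranking}\label{sec:rank}

Let $Y\in\{0,1\}$ and consider the AUC risk
$$R(\theta)=P^{\otimes2}\{(Y-Y')\ip\theta{X-X'}<0\},\qquad r_n(\theta)=P_n^{\otimes2}\{(Y-Y')\ip\theta{X-X'}<0\}.$$
We assume that $X$ is isotropic and log-concave. We also assume that $\eta(x)=P(Y=1\mid X=x)$ equals $G(\ip\tb x)$ for an unknown nondecreasing function $G$, which may be flat or discontinuous. The only other requirement is that $h=\E|\eta(X)-\eta(X')|$ be positive. Let $v=[d\log n+\log(1/\varepsilon)]/n$, and let $c_h,C_h$ denote positive constants that depend only on $h$.

\begin{lemma}\label{lem:rank}
With probability at least $1-\varepsilon$, the arc assumption holds with parameters $(c_h,2,C_hv)$. Moreover, $R(\theta)-\overline R\le C\alpha(\theta)^2$ for all $\theta$.
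\end{lemma}

\begin{cor}\label{cor:rank}
Let $\tau=1/(32\sqrt{\log n})$ and assume that $\lambda=\tau/(C_hv)\ge10$. With probability at least $1-\varepsilon$, every $\tau$-stationary point in $\F_3$ satisfies
$$R(m)\le\overline R+C_h\,d^2(\log n)^{5/2}\;\frac{d\log n+\log(1/\varepsilon)}n .$$
\end{cor}

In \cite{ARC}, a rate $1/n$ in ranking requires a margin assumption on pairs, as well as global optimisation. Neither is needed here. The statistical gain comes from the small variance of the first order term of the U-statistic, as in \cite{Sherman,CLV}.

\section{Discussion}

When the margin assumption holds along arcs, local optimisation of the full covariance objective is enough. The theory of variational approximations then applies to what is actually computed.

Some questions remain open. We do not know whether the factor $d$ in Corollaries~\ref{cor:class} and~\ref{cor:rank} (squared in the latter) is necessary. We have not tried to optimise the logarithms or the power of $h$ in Theorem~\ref{thm:massart}. For $\kappa>1$, our excess risk bound has the minimax exponent only under the upper bound on $R-\overline R$ stated after Corollary~\ref{cor:class}. Finally, we do not claim that the stationary point is unique, or that the global minimiser can be computed exactly.

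\appendix
\section{Proofs}

\subsection{Preliminary remarks}

We use two standard groups of facts.

\medskip\noindent\textbf{(V)} \cite[Theorem 5.1]{BBL} Let a class of sets have at most $N$ traces on any $2n$ points, and let $v=\log(8N/\varepsilon)/n$. With probability at least $1-\varepsilon$, every set $S$ in the class satisfies $|P_n(S)-P(S)|\le C(\sqrt{P(S)v}+v)$. In particular, $P(S)/2-Cv\le P_n(S)\le2P(S)+Cv$.

\medskip\noindent\textbf{(L)} \cite{LV,KLT} Let $X$ be isotropic and log-concave in $\R^d$. Its projections are isotropic and log-concave, and $P(|X|>s\sqrt d)\le e^{1-s}$. One-dimensional projections have density at most $1$. Two-dimensional projections have density at most $Ce^{-c|x|}$, and at least $c$ on the disc $|x|\le1/9$. Hence, in binary classification, $c\,\angle(\theta,\theta')\le D(\theta,\theta')\le C\angle(\theta,\theta')$.

\medskip Let $\Pi$ be the orthogonal projection on $\tb^\perp$. The derivative of $\alpha$ in the direction $\tb$ is
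\begin{equation}\label{eq:dalpha}
-\frac{\sin\alpha(\theta)}{|\theta|}=-\frac{|\Pi\theta|}{|\theta|^2}.
\end{equation}
Any Gaussian vector $U$, centred or not, satisfies $\E|U|^4\le3(\E|U|^2)^2$. By the Paley--Zygmund inequality,
\begin{equation}\label{eq:PZ}
\Pr\{|U|^2\ge\E|U|^2/4\}\ge3/16 .
\end{equation}
Also, a convex set of $\N(m,\Sigma)$-measure greater than $1/2$ contains a pair $\theta$, $2m-\theta$. It therefore contains $m$.

\begin{lemma}\label{lem:gauss}
Let $\rho$ be a nondegenerate Gaussian with $\E_\rho|\theta|^2\le4$. Put $\delta^2=\E_\rho|\Pi\theta|^2$ and $S=\E_\rho[\sin\alpha(\theta)/|\theta|]$. Then $S\ge c\,\delta$. If $\rho\{\ip\theta\tb\ge0\}\ge1/7$, then also $S\ge c\,\E_\rho\alpha$.
\end{lemma}

\noindent\textit{Proof.} By \eqref{eq:PZ} and Markov's inequality, the event $\{|\Pi\theta|\ge\delta/2,\ |\theta|\le8\}$ has probability at least $1/8$. So $S\ge c\,\delta$. By Cauchy--Schwarz, $\E_\rho\sin\alpha\le(\delta S)^{1/2}\le CS$.

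For independent $\theta,\theta'\sim\N(m,\Sigma)$, Pisier's inequality \cite{Pisier} states that $\E|f(\theta)-f(\theta')|\le(\pi\|\Sigma\|/2)^{1/2}\,\E|\nabla f|$. Apply it to $f=\cos\alpha$, for which $|\nabla f|=\sin\alpha/|\theta|$. Since $f(\theta')\ge0$ with probability at least $1/7$, we get $\E_\rho(\cos\alpha)_-\le CS$. It remains to note that $\alpha\le\pi[\sin\alpha+(\cos\alpha)_-]$. $\square$

\subsection{Proof of Proposition~\ref{prop:algo}}

Rescaling leaves the risk term unchanged and minimises $\K(\rho,\pi)$ over all scalings. Now let $|m|^2+\tr\Sigma=1$, let $(b,B)$ have norm one, and let $p_s$ be the density of $\N(sb,(I+sB)^2)$, $|s|\le1/2$. Put $M=(I+sB)^{-1}$ and $z=M(x-sb)$, which is standard Gaussian under $p_s$. Then
\begin{align*}
\partial_s\log p_s(x)&=\ip z{M(b+Bz)}-\tr(MB),\\
\partial_s^2\log p_s(x)&=\tr((MB)^2)-|M(b+Bz)|^2-2\ip z{MBM(b+Bz)} .
\end{align*}
Since $\|M\|\le2$ and $M$ commutes with $B$, the first expression is bounded in $L^2(p_s)$ and the second in $L^1(p_s)$, by absolute constants. Hence $\int|\partial_sp_s|+\int|\partial^2_sp_s|\le C$. As $0\le r_n\le1$, the first two derivatives of $s\mapsto F_\lambda(\rho_{sb,sB})$ are at most $H=C(\lambda+d)$ in absolute value. The term $d$ comes from $\K$.

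If $|\hat g|>\tau/2$, the exact gradient $g$ satisfies $\ip g{\hat g}\ge|\hat g|^2/2$. The step $-\hat g/(4H)$ has length at most $1/2$, and it decreases $F_\lambda$ by at least $|\hat g|^2/(16H)\ge\tau^2/(64H)$. Since $F_\lambda\ge0$, this bounds the number of updates. On exit, $|g|\le\tau$. $\square$

\subsection{Proofs of Section~\ref{sec:general}}

\pf{Theorem~\ref{thm:local}} Put $L=2\sqrt{\log\lambda}\ge3$ and $\iota=\lambda\Delta+\tau\le1/(8L)$. Then $\lambda L\varphi(L)\le1/8$. Let
$$a=\ip m\tb\in[-1,1],\qquad Z=|\Sigma^{-1/2}\tb|,\qquad e=\Sigma^{-1/2}\tb/Z .$$
With $\xi=\ip ez$ we can write $\theta=\theta_0+\xi\tb/Z$, where $\xi\sim\N(0,1)$ is independent of $\theta_0$. Define
$$g(x)=\lambda\,\E\,r_n(\theta_0+x\tb/Z)\in[0,\lambda].$$
The unit directions $(b,B)=(e,0)$ and $(0,ee^T)$ translate and dilate $\xi$, and leave $\theta_0$ unchanged. Stationarity in these two directions reads
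\begin{equation}\label{eq:two}
\big|\E[\xi g(\xi)]+da/Z\big|\le\tau,\qquad\big|\E[(\xi^2-1)g(\xi)]+d/Z^2-1\big|\le\tau .
\end{equation}

Let $\tilde g(x)$ be the essential supremum of $g$ on $(x,\infty)$. This function is nonincreasing. By \eqref{eq:arc} and Fubini's theorem, $0\le\tilde g-g\le\lambda\Delta$ almost everywhere. Let $\nu=-\dd\tilde g$, a nonnegative measure of mass at most $\lambda$, and let $J=\int\varphi\,\dd\nu\ge0$. Integration by parts gives
$$\E[\xi\tilde g(\xi)]=-J,\qquad\E[(\xi^2-1)\tilde g(\xi)]=-\int x\varphi(x)\,\nu(\dd x).$$
Since $\E|\xi|\le1$ and $\E|\xi^2-1|\le1$, \eqref{eq:two} implies
\begin{equation}\label{eq:J}
|J-da/Z|\le\iota,\qquad1-d/Z^2\le\iota+\int|x|\varphi(x)\,\nu(\dd x).
\end{equation}
Split the last integral at $|x|=L$, as in the level-one inequality of \cite{Tal}. It is at most $LJ+\lambda L\varphi(L)\le LJ+1/8$. Combining the two parts of \eqref{eq:J}, we obtain
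\begin{equation}\label{eq:Z}
\frac12\le\frac d{Z^2}+\frac{Lda}Z .
\end{equation}
Thus $Z\le\max(2\sqrt d,4Ld)=4Ld$: the distribution $\rho$ is not narrow in the direction $\tb$.

Let $s=t_\lambda Z$. As $t_\lambda=1/(4L^2d)$, we have $s\le1/L$. If $|x-y|\le s$, then either $|y|\le L$ and $\varphi(y)\le e^{Ls+s^2/2}\varphi(x)\le3\varphi(x)$, or $\varphi(y)\le\varphi(L)$. Therefore
\begin{align*}
\lambda\int[r_n(\theta)-r_n(\theta+t_\lambda\tb)]\rho(\dd\theta)&=\E[g(\xi)-g(\xi+s)]\\
&\le\lambda\Delta+\int[\Phi(x)-\Phi(x-s)]\,\nu(\dd x)\\
&\le\iota+s[3J+\lambda\varphi(L)]\\
&\le\iota+3t_\lambda d+s[3\iota+\lambda\varphi(L)]\ \le\ \tfrac12 .
\end{align*}
This is the first claim.

The second claim is clear if $a\ge0$. If $a<0$, then \eqref{eq:Z} gives $Z^2\le2d$, and $J\ge0$ gives $d|a|/Z\le\iota$. Hence $|a|Z\le2\iota\le1$. The standard deviation of $\ip\theta\tb$ is at least $1/Z\ge|a|$, so $\rho\{\ip\theta\tb\ge0\}\ge\Phi(-1)>1/7$. $\square$

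\pf{Theorem~\ref{thm:main}} Let $A(t)=\E_\rho\,\alpha(\theta+t\tb)$. By Theorem~\ref{thm:local}, the law of $\theta+t\tb$ satisfies both hypotheses of Lemma~\ref{lem:gauss} for $0\le t\le1$. With \eqref{eq:dalpha} this gives $A'\le-cA$ almost everywhere on $[0,1]$. Hence $A(0)-A(t_\lambda)\ge c\,t_\lambda A(0)$. On the other hand, Jensen's inequality, \eqref{eq:arc} and Theorem~\ref{thm:local} give
$$\mu[A(0)-A(t_\lambda)]^\kappa\le\Delta+\frac1{2\lambda}\le\frac1\lambda .$$
This proves the bound on $A(0)$. If $3A(0)<\pi/2$, the set $\{\alpha\le3A(0)\}$ is convex and has mass at least $2/3$, so it contains $m$. Otherwise $\alpha(m)\le\pi\le6A(0)$. $\square$

\pf{Proposition~\ref{prop:mf}} Take an orthonormal basis $(\tb,e,e')$ with $e'=(1,1,1)/\sqrt3$. For $\gamma>0$, define
$$G(a)=\frac{\mathrm{sign}(a-\frac\pi4)\,|a-\frac\pi4|^\kappa+(\frac\pi4)^\kappa}{4\pi^\kappa},\qquad
r_n(\theta)=G(\alpha(\theta))+\tfrac12\one\{|\ip{e'}\theta|>\gamma\ip e\theta\}.$$
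The indicator does not change when $t\tb$ is added to $\theta$. So \eqref{eq:arc} holds with $\Delta=0$ and $\mu=2^{1-\kappa}/(4\pi^\kappa)$. Parametrise an open subset of $\F_2$ by $\varrho>0$, $a\in(0,\pi)$, $y\in\R$ and $\sigma_1,\sigma_2,\sigma_3>0$:
$$m=\varrho\,(\cos a\;\tb+\sin a\;e+\gamma y\sin a\;e'),\qquad\Sigma=(\gamma\varrho\sin a)^2\,\mathrm{diag}(\sigma_1^2,\sigma_2^2,\sigma_3^2).$$
Let $\bar\sigma^2=\frac13\sum_i\sigma_i^2$ and $\xi\sim\N(0,1)$. As $\gamma\to0$, $F_\lambda+3\log\gamma$ converges locally uniformly to a constant plus
$$\big[\lambda G(a)-3\log\sin a\big]+\big[\tfrac32\varrho^2-3\log\varrho\big]+\Big[\tfrac\lambda2\Pr\{|y+\bar\sigma\xi|>1\}-\sum_i\log\sigma_i\Big].$$
For each bracket we give a compact set on which its minimum is strictly below all its boundary values.
\begin{itemize}
\item For the first, take $[\pi/4,\pi/2]$. The derivative is $-3$ at $\pi/4$ and is positive at $\pi/2$.
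\item For the second, take $[1/2,2]$.
\item For the third, take $\{|y|\le1,\ \bar\sigma\le1,\ \min_i\sigma_i\ge\sigma_*\}$. For $\sigma_*$ small enough, the boundary values are at least $0.15\lambda$. The value at $y=0$, $\sigma_i=1/4$ is $\lambda\Phi(-4)+3\log4<0.15\lambda$.
\end{itemize}
For small $\gamma$, $F_\lambda$ therefore has a local minimum inside the product of these sets. There $\alpha(m)\ge a>\pi/4$. For $\F_1$, impose $\sigma_1=\sigma_2=\sigma_3$ throughout. $\square$

\pf{Corollary~\ref{cor:star}} Let $\tb$ be the unit vector in the direction $(\overline w,1)$. For $\theta,\theta'\in\mathcal C$ we have $\angle(\theta,\theta')\le|w(\theta)-w(\theta')|\le2\angle(\theta,\theta')$ and $w(\theta+t\tb)\in[w(\theta),\overline w]$. So \eqref{eq:arc} holds with $\mu$ replaced by $\frac\mu{20}\one_{\mathcal C}(\theta)$.

The starting point gives mass at least $199/200$ to $\mathcal C$ and has $\K\le3d$. Its objective is thus at most $\lambda/10$. By Proposition~\ref{prop:algo}, the output satisfies $\rho(\mathcal C)\ge9/10$, and so $m\in\mathcal C$.

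Let $\delta^2=\E_\rho|\Pi\theta|^2$. By \eqref{eq:PZ}, the event $\{\theta\in\mathcal C,\ |\Pi\theta|\ge\delta/2,\ |\theta|\le5\}$ has probability at least $1/25$. On this event, $\alpha(\theta)-\alpha(\theta+t_\lambda\tb)\ge t_\lambda\delta/72$ by \eqref{eq:dalpha}. Theorem~\ref{thm:local} gives $\frac\mu{500}(t_\lambda\delta/72)^\kappa\le1/\lambda$.

It remains to show that $|w(m)-\overline w|\le4\delta$, and we may assume $\delta\le1/2$. Since $\ip\theta\tb\ge0$ on $\mathcal C$, the mean $a$ of $\ip\theta\tb$ exceeds its standard deviation. Hence $1\le2a^2+\delta^2$ and $a\ge1/2$. So $\alpha(m)\le|\Pi m|/a\le2\delta$. $\square$

\subsection{Proofs of Section~\ref{sec:class}}

\pf{Lemma~\ref{lem:class}} Let $\theta'=\theta+t\tb$, $k=f_\theta(x)$ and $k'=f_{\theta'}(x)$. Adding the two inequalities that express the optimality of $k$ and $k'$ gives $\ip\tb{\psi(x,k')}\ge\ip\tb{\psi(x,k)}$. By Assumption T,
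$$R(\theta)-R(\theta')\ge hD(\theta,\theta')^\kappa .$$
The same inequality holds for $\theta'=\tb$.

Now let $\theta,\theta'$ be arbitrary. On $2n$ points, $f_\theta$ is determined by the signs of at most $nK^2$ linear forms in $\theta$. So the sets $\{\ell(f_\theta(x),y)-\ell(f_{\theta'}(x),y)>s\}$, $s>0$, have at most $(2n+1)(CnK^2)^{2d}$ traces. Each has probability at most $D=D(\theta,\theta')$. Apply (V), integrate over $s\in(0,1)$, and exchange $\theta$ and $\theta'$. This gives
\begin{equation}\label{eq:dev}
|(r_n-R)(\theta)-(r_n-R)(\theta')|\le C(\sqrt{Dv}+v)\le\tfrac h2D^\kappa+\Delta .
\end{equation}
For the last step, put $\omega=(v/h^2)^{1/(2\kappa-1)}\le1$. If $C\sqrt{Dv}>hD^\kappa/2$, then $D\le4C^2\omega$, and we use $v\le\sqrt{\omega v}=h\omega^\kappa$. Assumption A completes the proof. $\square$

\pf{Corollary~\ref{cor:class}} We have $\Delta\ge v\ge1/n$, so $\lambda\le n$ and \eqref{eq:temp} holds. Apply Theorem~\ref{thm:main}, noting that $(\mu\lambda)^{-1/\kappa}\le C\omega\sqrt{\log n}/c_0$. $\square$

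\pf{Theorem~\ref{thm:massart}} We write $a\lesssim b$ for $a\le C\Lambda^Cb$, where $C$ does not depend on $C_0$. The constant $C_0$ is chosen last. The risk $r_n$ is unchanged if $X$ is replaced by $x=\sqrt d\,X/|X|$. For $\rho=\N(m,\Sigma)$, put
$$s(x)=(x^T\Sigma x)^{1/2},\qquad u(x)=\frac{\ip mx}{s(x)},\qquad q(x)=\frac{\ip\tb x}{s(x)},$$
so that $\int r_n\,\dd\rho=P_n\Phi(-Yu)$. Let $s_0^2/d$ be the smallest eigenvalue of $\Sigma$, and let $\delta^2=\E_\rho|\Pi\theta|^2$. Then $s(x)\ge s_0$, $s_0\le1$ and $\delta\ge s_0/2$. Finally, let
$$T=P[\varphi(u)|q|],\qquad T_n=P_n[\varphi(u)|q|].$$
We use a bounded number of events, none of which depends on $\rho$, $\lambda$ or the corruption. The constants are chosen so that their intersection has probability at least $1-\varepsilon$.

\medskip\emph{Step 1: the design.} We claim that, for $Q\in\{P,P_n\}$, all unit vectors $p,w$ and all $t>0$,
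\begin{equation}\label{eq:band}
Q[\ip wx^2\one\{|\ip px|\le t\}]\lesssim t+d/n .
\end{equation}
By (L), $P(|\ip px|\le t)\le P(|\ip pX|\le C\Lambda t)+1/n\lesssim t+1/n$. By (V), $P_n(|\ip px|\le t)\lesssim t+d/n$. If $d\le C\Lambda^2$, the claim follows from $\ip wx^2\le d$.

Otherwise, we use $P(|X|\le\sqrt d/2)\le Ce^{-c\sqrt d}$ \cite{GM}. It shows that $|\ip wx|\le2|\ip wX|$ on the whole sample, and outside a set of $P$-measure $1/n$. For $Q=P$, the claim then follows from $P(|\ip wX|>C\Lambda)\le1/n$. For $Q=P_n$, it follows from \cite[Theorem 3.6]{ALPT}: if $n\le e^{\sqrt d}$, then with probability at least $1-e^{-c\sqrt d}$, we have $\sum_{i\in I}\ip w{X_i}^2\le C(d+|I|\log^2(2n))$ for all unit $w$ and all sets of indices $I$.

Integrating \eqref{eq:band} against $2(s_0+t)^{-3}\dd t$ gives
\begin{equation}\label{eq:band2}
Q\left[\frac{\ip wx^2}{(s_0+|\ip px|)^2}\right]\lesssim\frac1{s_0}+\frac d{ns_0^2} .
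\end{equation}

We will apply \eqref{eq:band2} with $p=\theta/|\theta|$, $\theta\sim\rho$. Let $\mathcal G=\{\theta:|\theta|\ge1/2,\ |\Pi\theta|\le10\delta\}$. For $\theta\in\mathcal G$ we can write $\tb=\pm p+w_\theta$ with $|w_\theta|\le30\delta$. For fixed $x$, \eqref{eq:PZ} and Markov's inequality show that the event $\{\theta\in\mathcal G,\ |\ip{\theta-m}x|\le3s\}$ has $\rho$-probability at least $1/6$. On this event $|\ip px|\le2s(|u|+3)$, and so
\begin{equation}\label{eq:point}
\frac{(1+|u|)\varphi(u)}{s^2}\le\frac C{(s_0+|\ip px|)^2},\qquad|q|\le6(1+|u|)+\frac{|\ip{w_\theta}x|}s .
\end{equation}

\medskip\emph{Step 2: the covariance does not collapse.} In $\F_3$, let $w$ be a unit eigenvector of $\Sigma$ for its smallest eigenvalue. Stationarity in the direction $B=ww^T$ gives
$$1-\frac1n\le s_0^2+\frac{\lambda s_0^2}d\,P_n\Big[\varphi(u)\,Yu\,\frac{\ip wx^2}{s^2}\Big].$$
In $\F_2$ the same holds with $w$ a coordinate vector. In $\F_1$ it holds for at least one coordinate vector, by stationarity in the direction $B=I/\sqrt d$. Average the first inequality of \eqref{eq:point} over $\theta$ and apply \eqref{eq:band2}. We obtain $1\lesssim s_0^2+\lambda s_0/d+\lambda/n$. By \eqref{eq:lam} the last term is negligible, and $s_0^2\le\lambda s_0/d$. Hence
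\begin{equation}\label{eq:s0}
s_0\gtrsim d/\lambda .
\end{equation}

\medskip\emph{Step 3: second moments.} The second inequality of \eqref{eq:point} implies $q^2\le12(1+|u|)|q|+4\ip{w_\theta}x^2/s^2$. Multiply by $\varphi(u)$, use the first inequality, and average over $\theta$. By \eqref{eq:band2} and \eqref{eq:s0},
$$Q[\varphi(u)q^2]\lesssim Q[(1+|u|)\varphi(u)|q|]+\delta^2/s_0 .$$
The points with $|u|>4\Lambda$ contribute at most $Cn^{-7}\sqrt d/s_0\lesssim s_0$ to the first term on the right. As $\delta\ge s_0/2$, we conclude that
\begin{equation}\label{eq:second}
P[\varphi(u)q^2]\lesssim\frac\delta{s_0}(T+\delta),\qquad P_n[\varphi(u)q^2]\lesssim\frac\delta{s_0}(T_n+\delta).
\end{equation}

\medskip\emph{Step 4: the population slope.} For fixed $X$, $\varphi(u(X))/s(X)$ is the density at $0$ of $\ip\theta X$ under $\rho$. By dominated convergence,
$$T=\lim_{t\to0}\frac1{2t}\E_\rho P\big[|\ip\tb X|\one\{|\ip\theta X|\le t\}\big].$$
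Apply Fatou's lemma and the density lower bound of (L) in the plane spanned by $\theta$ and $\tb$. With Lemma~\ref{lem:gauss}, this gives
\begin{equation}\label{eq:T}
T\ge c\,\E_\rho[\sin\alpha(\theta)/|\theta|]\ge c\,\delta .
\end{equation}

\medskip\emph{Step 5: from $d^2$ parameters to $4d$.} We use the classical representation of the normal density as a mixture of uniform densities. Let $A$ be a $3\times d$ matrix with independent $\N(0,\Sigma)$ rows, and let
$$f_A(x)=\frac{|\ip\tb x|}{2|Ax|}\,\one\{|\ip mx|<|Ax|\}.$$
The variable $|Ax|/s$ has density $2y^2\varphi(y)$ on $y>0$. Therefore
$$\E_Af_A=\varphi(u)|q|,\qquad\E_Af_A^2=\tfrac12\Phi(-|u|)\,q^2\le\varphi(u)q^2 .$$
The level set $\{f_A>y\}$ is defined by two polynomial inequalities of degree at most $4$ in the $4d+1$ parameters $(m,A,y)$. By Warren's bound on sign patterns \cite{Warren}, these sets have at most $(Cn)^{4d+1}$ traces on $2n$ points.

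Apply (V) to these sets, integrate over $y\in(0,M)$, and use $\min(f,M)\ge f-f^2/(4M)$. Averaging over $A$ gives, for every $M>0$,
$$T_n\ge\frac12\Big(T-\frac{P[\varphi(u)q^2]}{4M}\Big)-\frac{CMd\Lambda}n .$$
Choose $M=P[\varphi(u)q^2]/T$. By \eqref{eq:second}, \eqref{eq:T} and \eqref{eq:s0}, $M\lesssim\delta/s_0\lesssim T\lambda/d$. For $C_0$ large we obtain $T_n\ge T/4$. Then \eqref{eq:second} yields
\begin{equation}\label{eq:self}
P_n[\varphi(u)q^2]\lesssim T_n^2/s_0\lesssim T_n^2\,\lambda/d .
\end{equation}

\medskip\emph{Step 6: the labels.} Let $\xi_i$ be the product of the uncorrupted label $i$ and $\mathrm{sign}\ip\tb{X_i}$, and let $\bar\xi_i=\xi_i-\E[\xi_i\mid X_i]$. Condition on the design. By Hoeffding's inequality and a union bound, $|\sum_{i\in I}\bar\xi_i|\lesssim\sqrt{d|I|}$ for all traces $I$ of the level sets above. For any $f\in\R_+^n$,
$$\int_0^\infty\#\{i:f_i>y\}^{1/2}\,\dd y\le(1+\log n)^{1/2}\,|f| .$$
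Hence $|P_n[\bar\xi f_A]|\lesssim(d/n)^{1/2}(P_nf_A^2)^{1/2}$. By Cauchy--Schwarz, the corruption changes $P_n[\xi f_A]$ by at most $2(\zeta P_nf_A^2)^{1/2}$. Average over $A$, and use \eqref{eq:self} and \eqref{eq:lam}. For $C_0$ large,
$$P_n[\varphi(u)Yq]\ \ge\ hT_n-C\Lambda^C\Big(\frac\lambda n+\frac{\lambda\zeta}d\Big)^{1/2}T_n\ \ge\ \frac{3hT}{16} .$$

\medskip\emph{Step 7: conclusion.} The direction $b=\Sigma^{-1/2}\tb$ is available in all three families, and $|b|\le\sqrt d/s_0$. Stationarity in this direction gives
$$\lambda P_n[\varphi(u)Yq]\le d\ip m\tb+\frac{\sqrt d}{ns_0} .$$
The last term is $\lesssim\lambda/n$, while $\lambda hT\gtrsim hd$ by \eqref{eq:T} and \eqref{eq:s0}. For $C_0$ large it is thus at most $\lambda hT/16$, and
$$\lambda hT/8\le d\ip m\tb\le d .$$
In particular $\ip m\tb>0$, so the second part of Lemma~\ref{lem:gauss} applies. By (L) and \eqref{eq:T},
$$\int R\,\dd\rho-\overline R\le C\int\alpha\,\dd\rho\le CT\le\frac{Cd}{h\lambda}.\qquad\square$$

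\subsection{Proofs of Section~\ref{sec:rank}}

\pf{Lemma~\ref{lem:rank}} Let $\theta'=\theta+t\tb$, $a=\alpha(\theta)-\alpha(\theta')$ and $W=\{z:\ip\theta z<0<\ip{\theta'}z\}$. Note that $\ip\tb z>0$ on $W$. For almost every $\theta$ there are no ties, and
\begin{equation}\label{eq:rank}
\frac{r_n(\theta)-r_n(\theta')}2=\frac1{n^2}\sum_{i,j}(Y_i-Y_j)\one_W(X_i-X_j)=\int P_n^{\otimes2}(S_b)\,\dd G(b)+\frac1{n^2}\sum_i(Y_i-\eta(X_i))N_i .
\end{equation}
Here $S_b=\{(x,x'):x-x'\in W,\ \ip\tb{x'}\le b<\ip\tb x\}$, and $N_i$ is the change in the rank of $X_i$ when $\theta$ is replaced by $\theta'$. We identify $X$ with its projection on the plane spanned by $\theta$ and $\tb$, and call its density $f$.

\medskip\emph{The first term.} Let $p_b$ be the smaller of $P(\ip\tb X>b)$ and $P(\ip\tb X\le b)$. Suppose that $p_b>0$ and, by symmetry, that $b\ge0$. By (L), the half-plane $\{\ip\tb x>b+p_b/2\}$ has mass at least $p_b/2$, and $\int\sqrt f\le C$. So this half-plane contains a point $x_b$ with $f(x_b)\ge cp_b^2$, and then $|x_b|\le C/p_b$. By log-concavity, $f\ge cp_b^2$ on the convex hull of $x_b$ and the disc $|x|\le1/9$. This hull contains a disc of radius $\varrho=cp_b^2$ centred on the line $\ip\tb x=b$.

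For $z\in W$ with $|z|\le\varrho/2$, the points $x'$ such that $(x'+z,x')\in S_b$, with both points in that disc, cover an area at least $c\varrho\ip\tb z$. Integrating over $z$ in polar coordinates,
$$P^{\otimes2}(S_b)\ge cp_b^4\varrho^4\int_{\alpha(\theta')}^{\alpha(\theta)}\sin y\,\dd y\ge cp_b^{12}a^2 .$$
The measure $\dd G$ has mass at most $1$, and $h\le2\int p_b\,\dd G(b)$. By Jensen's inequality, $\int P^{\otimes2}(S_b)\,\dd G(b)\ge c_ha^2$. The sections of $S_b$ are intersections of at most three affine halfspaces. Applying (V) to each variable in turn gives $P_n^{\otimes2}(S_b)\ge P^{\otimes2}(S_b)/4-Cv$. So the first term in \eqref{eq:rank} is at least $c_ha^2-Cv$.

\medskip\emph{The second term.} Given the design, the vector $(N_i)$ takes at most $(Cn^2)^{2d}$ values. By Hoeffding's inequality and a union bound, the second term is at most $C(v\sum_iN_i^2/n^3)^{1/2}$ in absolute value. Let $S'$ be the set of triples $(x,x',x'')$ such that $x-x'$ and $x-x''$ both lie in $W\cup-W$. Applying (V) three times,
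$$\sum_iN_i^2/n^3\le P_n^{\otimes3}(S')\le8P^{\otimes3}(S')+Cv .$$
Polar coordinates centred at $x$ and (L) give $P(x-X\in W\cup-W)\le Ca(1+|x|)$. Hence $P^{\otimes3}(S')\le Ca^2$. Altogether,
$$r_n(\theta)-r_n(\theta')\ge c_ha^2-C(a\sqrt v+v)\ge\tfrac12c_ha^2-C_hv .$$

\medskip\emph{The excess risk.} Take $\theta'=\tb$, so that $R(\theta)-\overline R=2\int P^{\otimes2}(S_b)\,\dd G(b)$. We may assume $\alpha=\alpha(\theta)\le\pi/4$. Use orthonormal coordinates $(x_1,x_2)$ with $x_1=\ip\tb x$. On $S_b$, both $x_1$ and $x_1'$ lie within $|x_2-x_2'|\tan\alpha$ of $b$. Since $f(x)\le Ce^{-c|x_2|}$, we get $P^{\otimes2}(S_b)\le C\alpha^2$. $\square$

\pf{Corollary~\ref{cor:rank}} We may take $C_h\ge1$ in Lemma~\ref{lem:rank}, so that $\lambda\le n$ and \eqref{eq:temp} holds. Theorem~\ref{thm:main} gives $\alpha(m)\le C_h\,d\,(\log n)^{5/4}\sqrt v$. Conclude with the second part of Lemma~\ref{lem:rank}. $\square$

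\end{document}
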